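\documentclass[reqno]{amsart}

\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\title[Two hidden layer networks with fixed weights]{A short proof of the approximation theorem for two hidden layer neural networks with fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Guliyev and Ismailov: for a suitable computable, smooth, sigmoidal activation function, two hidden layer networks with the coordinate vectors as weights and $2d+2$ neurons in the second layer approximate all continuous functions of $d$ variables. The activation function is given by a single formula. The Kolmogorov superposition theorem is not used, and the only approximation result we quote is the Weierstrass theorem on an interval.
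\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

A basic question about neural networks is how much of a network can be prescribed in advance without destroying its ability to approximate. A single hidden layer feedforward neural network (SLFN) with an activation function $\sigma \colon \mathbb{R} \to \mathbb{R}$ produces linear combinations of the functions $\sigma(\mathbf{w} \cdot \mathbf{x} - \theta)$ of $\mathbf{x} = (x_1, \ldots, x_d)$. The vectors $\mathbf{w} \in \mathbb{R}^d$ are its weights and the numbers $\theta$ are its thresholds. Following \cite{MP99, GI18}, by a two hidden layer feedforward neural network (TLFN) with $k$ units in the first layer and $m$ in the second we mean an expression
\begin{equation*}
  \sum_{p=1}^{m} e_p \sigma \left( \sum_{q=1}^{k} c_{pq} \sigma(\mathbf{w}^{pq} \cdot \mathbf{x} - \theta_{pq}) - \zeta_p \right).
\end{equation*}
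The function $\sigma$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Cybenko~\cite{C89} established the density of SLFNs in the continuous functions on a cube for every continuous sigmoidal $\sigma$. For $d > 1$ density is lost when the weights are confined to a finite set (see Lin and Pinkus~\cite{LP93}). A second hidden layer changes the picture. Maiorov and Pinkus~\cite{MP99} found an activation function for which TLFNs with $3d$ and $6d+3$ units are dense, and Ismailov~\cite{I14} lowered these numbers to $d$ and $2d+2$. Guliyev and Ismailov~\cite{GI18} then obtained the same numbers with fixed weights and a computable activation function. For expositions of results of this type, see \cite[Section 5.2]{I20} and \cite[Section 3.2]{PZ24}.

The proofs in \cite{MP99, I14, GI18} have two parts. First, a dense sequence of univariate functions is stored along the graph of $\sigma$. Second, the multivariate problem is reduced to the univariate one by the superposition theorem of Kolmogorov~\cite{K57}. In the version of Lorentz~\cite{L62} and Sprecher~\cite{S65}, that theorem represents every continuous function on a cube as
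\begin{equation} \label{eq:Kolmogorov}
  \sum_{p=1}^{2d+1} g \left( \sum_{q=1}^{d} \mu_q \phi_p(x_q) \right),
\end{equation}
where $g$ and $\phi_p$ are continuous and only $g$ depends on the represented function. This is the deep ingredient of the argument. Its standard short proofs, due to Hedberg~\cite{H71} and Kahane~\cite{K75}, combine an estimate on shifted grids, the Baire category theorem and a series construction of $g$ (see also \cite{DS21}).

The superposition theorem also underlies the fixed size networks with continuous elementary activation functions of Yarotsky~\cite{Y21} and of Shen, Yang and Zhang~\cite{SYZ22}. The constructions known to us that avoid it give other architectures. In the approximate superpositions of K\r{u}rkov\'{a}~\cite{K92} and of Song, Cheng, Toscano and Wang~\cite{SCTW25}, the number of terms grows with the accuracy. Fan, Li, Wang and Wang~\cite{FLWW26} keep the size fixed, but use more layers and a discontinuous activation function. Li, Yang and Zhang~\cite{LYZ26}, who work in Sobolev norms, use a width exponential in $d$.

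In this paper, we prove the full theorem of \cite{GI18} and simplify both parts of the argument.
\begin{enumerate}
  \item Polynomials are stored in $\sigma$ after multiplication by a bump function. The products are still dense on a smaller interval, and they fit together smoothly without any gluing.
  \item Only the density of the functions (\ref{eq:Kolmogorov}) is needed, so the $\phi_p$ may vary together with $g$. With this freedom, one estimate shows that the distance $D$ from a continuous function to the set of all such sums satisfies $D \le \frac{2d}{2d+1} D$, and hence is zero.
\end{enumerate}

Several ideas are borrowed. Storing a dense sequence in $\sigma$ is due to Maiorov and Pinkus. The use of enumerated polynomials and of $e^{-1/t}$, as well as the final assembly of the network, follows \cite{GI18}. The shifted staircase functions, the rationally independent $\mu_q$ and the count of at most $d$ bad indices among $2d+1$ come from the classical proofs of the superposition theorem \cite{K57, S65, H71, K75}. What we have not found in the literature is formula (\ref{eq:sigma}) below, and the application of the classical estimate to a nearly best approximation, which makes both the category argument and the series for $g$ unnecessary.

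\section{The main result} \label{sec:result}

Let $\lambda > 0$. As in \cite{GI18}, a function is called \emph{$\lambda$-strictly increasing} on a set $X \subseteq \mathbb{R}$ if it differs on $X$ by at most $\lambda$ from some strictly increasing function. A function is \emph{computable} if an algorithm evaluates it to any required accuracy from sufficiently accurate approximations of its argument. We write $\|\cdot\|$ for the maximum norm on the cube under consideration.

\begin{theorem}[Guliyev and Ismailov \cite{GI18}] \label{thm:main}
Let $[a,b]$ be an interval of length $s > 0$, and let $\lambda > 0$. There is an algorithmically constructed function $\sigma \colon \mathbb{R} \to \mathbb{R}$ with the following properties.
\begin{enumerate}
  \item[(i)] It is computable, infinitely differentiable and sigmoidal. It is strictly increasing on $(-\infty, s)$ and $\lambda$-strictly increasing on $[s, +\infty)$.
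  \item[(ii)] Let $d \ge 1$, and let $\mathbf{w}^1, \ldots, \mathbf{w}^d$ be the unit coordinate vectors of $\mathbb{R}^d$. For every $f \in C([a,b]^d)$ and every $\varepsilon > 0$ there are real numbers $e_p$, $c_{pq}$, $\theta_{pq}$, $\zeta_p$, with $e_1 = \ldots = e_{2d+1}$, such that for all $\mathbf{x} \in [a,b]^d$
  \begin{equation} \label{eq:main}
    \left| f(\mathbf{x}) - \sum_{p=1}^{2d+2} e_p \sigma \left( \sum_{q=1}^{d} c_{pq} \sigma(\mathbf{w}^{q} \cdot \mathbf{x} - \theta_{pq}) - \zeta_p \right) \right| < \varepsilon.
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has four steps.

\medskip
1. \emph{We construct $\sigma$ and verify} (i). For a positive integer $n$ with prime factorization $n = 2^{k_0} 3^{k_1} 5^{k_2} 7^{k_3} \cdots$, put
\begin{equation*}
  P_n(v) := (k_0 - k_1) + (k_2 - k_3) v + (k_4 - k_5) v^2 + \cdots.
\end{equation*}
Every polynomial with integer coefficients occurs in this sequence, and $|P_n(v)| \le \sum_j k_j \le \log_2 n$ for $|v| \le 1$.

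Let $\beta(t) := e^{-1/t}$ for $t > 0$ and $\beta(t) := 0$ for $t \le 0$. This function is infinitely differentiable and computable. (Since $0 \le \beta(t) \le |t|$, the sign of a very small $t$ need not be decided.) Fix an integer $N \ge \max\{s, 2/\lambda\}$ and define
\begin{equation} \label{eq:sigma}
  \sigma(t) := h(t) + \frac{1}{N} \sum_{n=1}^{\infty} \psi_n \left( \frac{t}{N} - 2n \right),
\end{equation}
where
\begin{equation*}
  h(t) := 1 - \beta(N - t), \qquad \psi_n(v) := \frac{\beta(1 - v^2) P_n(v)}{n}.
\end{equation*}

The $n$-th term of the series vanishes outside $((2n-1)N, (2n+1)N)$, and these intervals are disjoint. In particular, on $(-\infty, K)$ only the terms with $n \le K$ contribute, so $\sigma$ is infinitely differentiable and computable. Since $|\psi_n| \le (\log_2 n)/n \le 1$, we also have
\begin{equation*}
  \sigma = h \ \text{ on } (-\infty, N], \qquad |\sigma - h| \le \frac{1}{N}, \qquad \lim_{t \to +\infty} (\sigma(t) - h(t)) = 0.
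\end{equation*}
The function $h$ increases strictly from $0$ to $1$ on $(-\infty, N]$ and equals $1$ afterwards. Hence $\sigma$ is sigmoidal and strictly increasing on $(-\infty, s)$. Moreover, it is everywhere within $2/N \le \lambda$ of the strictly increasing function $h(t) + (\tanh t)/N$. This proves (i).

\medskip
2. \emph{If $J$ is a closed interval of length at most $N$, then the functions
\begin{equation} \label{eq:neuron}
  t \mapsto \alpha \, (\sigma(t - \theta) - 1), \qquad \alpha, \theta \in \mathbb{R},
\end{equation}
are dense in $C(J)$.} Let $c$ be the midpoint of $J$. Write $t \in J$ as $t = c + Nv$, so that $|v| \le 1/2$ and $0 < \beta(1 - v^2) < 1$. Let $\phi \in C(J)$ and $\delta > 0$. By the Weierstrass theorem, the continuous function $\phi(c + Nv) / \beta(1 - v^2)$ is uniformly within $\delta$ of a polynomial with rational coefficients, that is, of $P_n(v)/k$ for some positive integers $n$ and $k$. Therefore $\phi(t)$ is uniformly within $\delta$ of
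\begin{equation*}
  \frac{\beta(1 - v^2) P_n(v)}{k} = \frac{nN}{k} \bigl( \sigma(t - c + 2nN) - 1 \bigr),
\end{equation*}
where the equality is read off from (\ref{eq:sigma}).

\medskip
3. Put $m := 2d+1$. Fix real numbers $\mu_1, \ldots, \mu_d$ that are linearly independent over $\mathbb{Q}$, for instance the logarithms of the first $d$ primes. By an \emph{inner sum} we mean a function $L(\mathbf{x}) = \sum_{q=1}^{d} \mu_q \phi(x_q)$ with $\phi \in C[a,b]$. \emph{We show that the functions
\begin{equation} \label{eq:F}
  F(\mathbf{x}) = \frac{1}{m} \sum_{p=1}^{m} g(L_p(\mathbf{x})),
\end{equation}
where $g \in C(\mathbb{R})$ and $L_1, \ldots, L_m$ are inner sums, are dense in $C([a,b]^d)$.}

By an affine change of variable, we may assume in this step that $[a,b] = [0,1]$. Let $f$ be continuous on the cube, and let $D$ be the infimum of $\|f - F\|$ over all functions (\ref{eq:F}). Take any such $F$ and any $\delta > 0$, and put $r := f - F$. Choose $n$ so large that each of $r, g \circ L_1, \ldots, g \circ L_m$ changes by less than $\delta$ when every coordinate changes by at most $1/n$. Let $\Gamma := \{0, 1/n, \ldots, 1\}^d$.

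First we define $m$ continuous ways of rounding to the grid $\Gamma$. Cut each interval $[k/n, (k+1)/n]$, $0 \le k < n$, into $m$ equal pieces. Let $\tau_p \colon [0,1] \to [0,1]$ be the continuous function that rises linearly from $k/n$ to $(k+1)/n$ on the $p$-th piece of each such interval and is constant on each of the other pieces. Put
\begin{equation*}
  T_p \mathbf{x} := (\tau_p(x_1), \ldots, \tau_p(x_d)), \qquad p = 1, \ldots, m.
\end{equation*}
The map $T_p$ changes every coordinate by at most $1/n$. The number $\tau_p(x_q)$ is a multiple of $1/n$ unless $x_q$ is interior to a $p$-th piece, and for a given $x_q$ this happens for at most one $p$. Consequently,
\begin{equation} \label{eq:count}
  \text{for each $\mathbf{x}$, there are at most $d$ indices $p$ with } T_p \mathbf{x} \notin \Gamma.
\end{equation}

Next we perturb the $L_p$ so that they separate the grid points. Consider the inner sums
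\begin{equation*}
  \widetilde{L}_p(\mathbf{x}) := L_p(\mathbf{x}) + \eta \sum_{q=1}^{d} \mu_q (x_q + 2p).
\end{equation*}
At a point $\mathbf{y} \in \Gamma$, the coefficient of $\eta$ determines the rational numbers $y_q + 2p$, and hence $p$ and $\mathbf{y}$. So for two different pairs $(p, \mathbf{y})$ the values $\widetilde{L}_p(\mathbf{y})$ coincide for at most one $\eta$. Choose $\eta$ outside this finite set of exceptions, and so small that $\|g \circ \widetilde{L}_p - g \circ L_p\| < \delta$ for all $p$. Piecewise linear interpolation at the distinct nodes $\widetilde{L}_p(\mathbf{y})$, continued by constants, gives $u \in C(\mathbb{R})$ with
\begin{equation} \label{eq:u}
  |u| \le \|r\|, \qquad u(\widetilde{L}_p(\mathbf{y})) = r(\mathbf{y}) \quad \text{for all $p$ and all } \mathbf{y} \in \Gamma.
\end{equation}

Each $\widetilde{L}_p \circ T_p$ is an inner sum, so
\begin{equation*}
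  \widetilde{F}(\mathbf{x}) := \frac{1}{m} \sum_{p=1}^{m} (g + u) (\widetilde{L}_p(T_p \mathbf{x}))
\end{equation*}
is again of the form (\ref{eq:F}). Since $f = F + r$,
\begin{equation*}
\begin{split}
  f(\mathbf{x}) - \widetilde{F}(\mathbf{x}) = {} & \frac{1}{m} \sum_{p=1}^{m} \Bigl[ g(L_p(\mathbf{x})) - g(\widetilde{L}_p(T_p \mathbf{x})) \Bigr] \\
  & + \frac{1}{m} \sum_{p=1}^{m} \Bigl[ r(\mathbf{x}) - u(\widetilde{L}_p(T_p \mathbf{x})) \Bigr].
\end{split}
\end{equation*}
We bound the brackets in absolute value. In the first sum each is less than $2\delta$, by the choice of $n$ and $\eta$. In the second sum we use (\ref{eq:u}). A bracket with $T_p \mathbf{x} \in \Gamma$ equals $r(\mathbf{x}) - r(T_p \mathbf{x})$ and is less than $\delta$. By (\ref{eq:count}) there are at most $d$ other brackets, and each is at most $2\|r\|$. Thus
\begin{equation*}
  D \le \|f - \widetilde{F}\| \le 3\delta + \frac{2d}{2d+1} \|f - F\|.
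\end{equation*}
As $\delta$ and $F$ were arbitrary, $D \le \frac{2d}{2d+1} D$. Since $0 \le D \le \|f\|$, it follows that $D = 0$.

\medskip
4. \emph{We assemble the network.} Given $f$ and $\varepsilon$, take by Step 3 a function (\ref{eq:F}) with $\|f - F\| < \varepsilon$, and write $L_p(\mathbf{x}) = \sum_q \mu_q \phi_p(x_q)$. Multiplying all the $\phi_p$ by a small positive constant and rescaling the argument of $g$, we may assume that the $L_p$ take values in $[-1/2, 1/2]$. Step 2, applied to $g/m$ on this interval, gives numbers $\alpha$ and $\zeta$ such that
\begin{equation} \label{eq:outer}
  \max_{\mathbf{x} \in [a,b]^d} \left| f(\mathbf{x}) - \sum_{p=1}^{m} \alpha \sigma \left( \sum_{q=1}^{d} \mu_q \phi_p(x_q) - \zeta \right) + m \alpha \right| < \varepsilon.
\end{equation}
Being continuous and sigmoidal, $\sigma$ is uniformly continuous. Hence (\ref{eq:outer}) remains true when each $\phi_p(t)$ is replaced by a sufficiently close approximation $\alpha_p (\sigma(t - \theta_p) - 1)$, which Step 2 provides on $[a,b]$. Since $x_q = \mathbf{w}^q \cdot \mathbf{x}$ and $\sigma(N) = 1$, the resulting inequality is (\ref{eq:main}) with
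\begin{equation*}
  e_p = \alpha, \qquad c_{pq} = \mu_q \alpha_p, \qquad \theta_{pq} = \theta_p, \qquad \zeta_p = \zeta + \sum_{q=1}^{d} c_{pq}
\end{equation*}
for $p \le 2d+1$, and with $e_p = -m\alpha$, $c_{pq} = \theta_{pq} = 0$, $\zeta_p = -N$ for $p = 2d+2$. This proves (ii).
\end{proof}

\begin{remark}
The function (\ref{eq:sigma}) depends on $s$ and $\lambda$ only through the integer $N$. It is therefore computable even when $s$ and $\lambda$ are not computable numbers, and the same $\sigma$ serves all cubes of side at most $N$ in all dimensions.
\end{remark}

\begin{remark}
Steps 1 and 2 replace the five-step construction in \cite{GI18}. That construction enumerates monic polynomials through the Calkin--Wilf sequence and continued fractions, fits each of them into its own strip above a logarithmic curve, and joins neighbouring pieces by transition functions whose widths depend on derivative bounds. In (\ref{eq:sigma}) the factor $1/(nN)$ does the fitting, and there is nothing to join. Steps 1, 2 and 4 alone prove the theorem if the representation (\ref{eq:Kolmogorov}) is taken for granted, as it is in \cite{GI18}.
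\end{remark}

\begin{remark}
Step 3 does not prove the superposition theorem. Its inner functions depend on $f$ and on the accuracy, and it gives no exact representation. This is why it is short: no sequence of inner or outer functions has to converge. Nothing is lost for Theorem~\ref{thm:main}, where the parameters $c_{pq}$ and $\theta_{pq}$ are allowed to depend on $f$ and $\varepsilon$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{C89} G. Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{DS21} S. Dzhenzher and A. Skopenkov, \emph{A structured proof of Kolmogorov's Superposition Theorem}, arXiv:2105.00408.

\bibitem{FLWW26} F.-L. Fan, Z.-Y. Li, C.-Y. Wang and J.-J. Wang, \emph{On explicit super-expressive approximation for neural networks}, arXiv:2607.06781.

\bibitem{GI18} N. J. Guliyev and V. E. Ismailov, \emph{Approximation capability of two hidden layer feedforward neural networks with fixed weights}, Neurocomputing \textbf{316} (2018), 262--269; arXiv:2101.09181.

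\bibitem{H71} T. Hedberg, \emph{The Kolmogorov superposition theorem}, Appendix II in H. S. Shapiro, \emph{Topics in approximation theory}, Lecture Notes in Math., vol. 187, Springer, Berlin, 1971.

\bibitem{I14} V. E. Ismailov, \emph{On the approximation by neural networks with bounded number of neurons in hidden layers}, J. Math. Anal. Appl. \textbf{417} (2014), 963--969.

\bibitem{I20} V. E. Ismailov, \emph{Notes on ridge functions and neural networks}, arXiv:2005.14125.

\bibitem{K75} J.-P. Kahane, \emph{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory \textbf{13} (1975), 229--234.

\bibitem{K57} A. N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition} (Russian), Dokl. Akad. Nauk SSSR \textbf{114} (1957), 953--956.

\bibitem{K92} V. K\r{u}rkov\'{a}, \emph{Kolmogorov's theorem and multilayer neural networks}, Neural Networks \textbf{5} (1992), 501--506.

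\bibitem{LYZ26} B. Li, H. Yang and S. Zhang, \emph{Sobolev approximation by fixed-size neural networks with arbitrary accuracy}, arXiv:2606.16975.

\bibitem{LP93} V. Ya. Lin and A. Pinkus, \emph{Fundamentality of ridge functions}, J. Approx. Theory \textbf{75} (1993), 295--311.

\bibitem{L62} G. G. Lorentz, \emph{Metric entropy, widths, and superpositions of functions}, Amer. Math. Monthly \textbf{69} (1962), 469--485.

\bibitem{MP99} V. Maiorov and A. Pinkus, \emph{Lower bounds for approximation by MLP neural networks}, Neurocomputing \textbf{25} (1999), 81--91.

\bibitem{PZ24} P. Petersen and J. Zech, \emph{Mathematical theory of deep learning}, arXiv:2407.18384.

\bibitem{SYZ22} Z. Shen, H. Yang and S. Zhang, \emph{Deep network approximation: achieving arbitrary accuracy with fixed number of neurons}, arXiv:2107.02397.

\bibitem{SCTW25} L. Song, Z. Cheng, J. D. Toscano and L.-L. Wang, \emph{Explicit construction of approximate Kolmogorov superpositions with $C^2$-smoothness}, arXiv:2508.04392.

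\bibitem{S65} D. A. Sprecher, \emph{On the structure of continuous functions of several variables}, Trans. Amer. Math. Soc. \textbf{115} (1965), 340--355.

\bibitem{Y21} D. Yarotsky, \emph{Elementary superexpressive activations}, arXiv:2102.10911.

\end{thebibliography}

\end{document}
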